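# Convergent Collaborative Filtering by Least Squares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg and Sandler proved that their Weighted Model of collaborative filtering admits a *convergent algorithm*. With polynomially many users, and a number of selections per user that does not grow with the number of items, one can recommend almost as well as if all the hidden parameters were known. Their proof approximately reconstructs the hidden clusters and then accounts for the errors in the reconstruction.

We give a short proof that reconstructs nothing. The algorithm predicts each user's last selection from her earlier ones by ordinary least squares, and recommends the item with the largest prediction. The analysis consists of one inequality about an orthogonal projection, two variance computations, and standard tail bounds. It gives smaller polynomials than the original proof, and it extends to the Mixture Model.

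**Keywords:** Collaborative filtering, latent class models, least squares, mixture model

## 1. INTRODUCTION

**Collaborative Filtering and Convergence.** A recommendation system typically has a great many users and knows little about each. A bookseller sees a few purchases per customer out of a huge catalogue, and hopes that the population as a whole will show how to interpret them. Kleinberg and Sandler [4], building on Kumar et al. [6], turned this hope into a theorem. In their model, items belong to hidden genres, users have hidden tastes for the genres, and an algorithm competes with an *omniscient* one that knows both.

The apparent difficulty is that the genres may be impossible to learn. Two of them can appeal to nearly the same users, and some items are almost never seen. We show that a suitable algorithm, and its analysis, can ignore both problems.

**The Basic Model.** The *Weighted Model* of [4] has three components.

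- *Items and users.* There are $N$ items, partitioned into $k$ clusters, and $c(i)$ denotes the cluster of item $i$. Item $i$ has a weight $w_i\ge 0$, and the weights in each cluster sum to $1$. Each of $M$ users $u$ has an arbitrary fixed probability distribution $p(\cdot|u)$ on the clusters.
- *Histories.* Every user makes $s$ selections, and all selections are independent. A selection by $u$ is item $i$ with probability $P_{ui}=w_i\,p(c(i)|u)$.
- *Recommendations.* The algorithm sees only the selections, and names one item $i_u$ for each user. Its utility is $\Lambda=\sum_u P_{u i_u}$. The omniscient utility is $\mathrm{OPT}=\sum_u\max_i P_{ui}$.

Put $\mathbf w_c=\max_{i\in c}w_i$. Let $\mathbf w_+$ and $\mathbf w_-$ be the largest and smallest of the $\mathbf w_c$, and let $\mathcal W=\mathbf w_+/\mathbf w_-$. Some dependence of $s$ on $\mathcal W$ is unavoidable [4, Theorem 1.2].

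**Our Results.** Theorem 1.1 of [4] says that utility $(1-\gamma)\mathrm{OPT}$ is attainable with high probability once $M$ exceeds a polynomial in $N,\gamma^{-1}$ and $s$ exceeds a polynomial in $k,\mathcal W,\gamma^{-1}$. We prove it in the following explicit form.

**THEOREM 1.1.** *There is a deterministic polynomial-time algorithm, whose only input is the selections, with the following property. Let $0<\gamma<1$ and $\lambda\ge1$. In every instance of the Weighted Model with*
$$M\ge \frac{256\,\lambda N^3}{\gamma^2}\qquad\text{and}\qquad s\ge 1+\frac{32\,k^2\mathcal W}{\gamma^2},$$
*it achieves $\Lambda\ge(1-\gamma)\mathrm{OPT}$ with probability at least $1-2e^{-\lambda}$.*

Taking $\lambda=N$ gives the original statement, with $256N^4\gamma^{-2}$ users and failure probability at most $2e^{-N}\le 1/N$. For comparison, the proof in [4] takes $s$ of order $k^3\mathcal W^3\gamma^{-2}\log(k\mathcal W/\gamma)$. It also uses concentration of counts whose means can be below $M/N^6$, and its algorithm sets thresholds using $k$, $\mathcal W$ and $\gamma$.

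The main gain, however, is in the proof. The argument of [4] discards rare items, tests pairs of items for correlation, and shows that the components of the resulting graph merge only nearly indistinguishable clusters. It then compares a true, an ideal and an estimated system through a case analysis over users. We replace all of this by one observation: *projection is linear, so the biases of the least-squares predictions for all the items in a cluster are multiples of a single vector.* There are thus only $k$ biases to control, however large $N$ is, and each is no larger than the error of a simple estimator that knows the clusters.

**Further Related Work.** The other route to the theorem known to us is Kleinberg and Sandler's later paper [5], which treats the more general Mixture Model of Hofmann and Puzicha [2]. It builds a well-conditioned substitute for the clusters from co-occurrence statistics, and inverts it by linear programming. Our argument needs neither step. Section 5 borrows the bounded pseudoinverse of [5] (see also [1]), but only for the analysis.

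Regression on held-out data is not new. Linear item-to-item regression is a standard recommendation method [9], and Steck [10] considers regressing one part of each user's history on the rest. In empirical Bayes estimation, Ignatiadis et al. [3] regress one replicate on the others, and trace the idea to work of Krutchkoff, of Johns, and of Coey and Cunningham. Their Theorem 5 bounds mean squared error by the error of the best linear estimator plus a term proportional to the dimension. We use the same classical decomposition. Predicting one half of a document from the other has also been analyzed in topic models [7, 11].

A bound on the total squared error does not by itself give Theorem 1.1. It charges each cluster once for every item in it, which makes $s$ grow with $N$. What we add is the estimate in Lemma 3.1, which charges each cluster once, and the resulting proof of the theorem.

## 2. A LEAST-SQUARES ALGORITHM FOR THE WEIGHTED MODEL

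**Splitting the Histories.** Let $t=s-1$. We form two $M\times N$ matrices. The entry $H_{ui}$ is the fraction of the first $t$ selections of $u$ that equal $i$. The entry $Y_{ui}$ is $1$ if the last selection of $u$ is $i$, and $0$ otherwise. Thus $H$ and $Y$ are independent, and each has expectation $P=(P_{ui})$.

**Making Recommendations.** Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the span of the columns of $H$. The entire algorithm is this:

> Compute $S=\Pi Y$, and recommend to each user $u$ an item $i$ maximizing $S_{ui}$.

Equivalently, $S=HB$ for any solution $B$ of the normal equations $H^{\mathsf T}HB=H^{\mathsf T}Y$. These equations are rational and always consistent, so Gaussian elimination computes $S$ exactly in polynomial time.

**Overview of Analysis.** For each cluster $c$, let $p_c\in\mathbb R^M$ have coordinates $p_c(u)=p(c|u)$. Let $h_c$ be the sum of the columns of $H$ indexed by the items of $c$. Then $h_c(u)$ is the fraction of the first $t$ selections of $u$ that lie in $c$, which is how one would estimate $p(c|u)$ if the clusters were known. Define $a,b\ge0$ by
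$$a^2=\sum_c \mathbf w_c^2\,\|h_c-p_c\|^2,\qquad b=\|\Pi(Y-P)\|.$$
Here $\|\cdot\|$ is the square root of the sum of the squared entries, for vectors and matrices alike. Section 3 bounds the loss in utility in terms of $a$ and $b$. Section 4 shows that the contribution of $a$ is small when $s$ is large, and that of $b$ is small when $M$ is large.

**Selection with Repetition.** A user may select the same item more than once, exactly as in the proof in [4]. That paper also announces a variant without repetition, under an additional hypothesis and with the proof deferred. We do not treat that variant.

## 3. ANALYSIS: THE PROJECTION

**LEMMA 3.1.** *For every outcome of the selections, $\mathrm{OPT}-\Lambda\le 2\sqrt M\,(a+b)$.*

*Proof.* Let $r_c=\Pi p_c-p_c$. The vector $h_c$ lies in the column span of $H$, and $\Pi p_c$ is the point of this span closest to $p_c$. Hence
$$\|r_c\|\le\|h_c-p_c\|.\tag{1}$$

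Put $Z=\Pi(Y-P)$, so that $S-P=(\Pi P-P)+Z$. Column $i$ of $P$ is $w_i\,p_{c(i)}$, and therefore
$$S_{ui}-P_{ui}=w_i\,r_{c(i)}(u)+Z_{ui}.\tag{2}$$
Since $w_i\le\mathbf w_{c(i)}$, the largest error for user $u$ satisfies
$$\Delta_u:=\max_i|S_{ui}-P_{ui}|\le\Big(\sum_c\mathbf w_c^2\,r_c(u)^2\Big)^{1/2}+\Big(\sum_iZ_{ui}^2\Big)^{1/2}.$$
Summing over $u$, and using Cauchy–Schwarz and then (1), we get $\sum_u\Delta_u\le\sqrt M\,(a+b)$.

Finally, every item $i$ satisfies
$$P_{ui}\le S_{ui}+\Delta_u\le S_{ui_u}+\Delta_u\le P_{ui_u}+2\Delta_u,$$
so we lose at most $2\Delta_u$ on user $u$. ∎

Inequality (1) is the reason that no clustering is needed. The algorithm cannot identify $h_c$, but it does at least as well as every combination of the columns of $H$, and $h_c$ is one of them. This remains true when items are rare or clusters are indistinguishable.

## 4. ANALYSIS: THE SAMPLING ERROR

Every user has an item of probability at least $1/N$ and a cluster of probability at least $1/k$. Therefore
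$$\mathrm{OPT}\ge M/N\qquad\text{and}\qquad \mathrm{OPT}\ge M\mathbf w_-/k.\tag{3}$$

**LEMMA 4.1.** *We have $\mathbb E\,a^2\le \dfrac{k^2\mathcal W}{t}\cdot\dfrac{\mathrm{OPT}^2}{M}$ and $\mathbb E[\,b^2\mid H\,]\le N$.*

*Proof.* The variable $t\,h_c(u)$ is binomial with parameters $t$ and $p(c|u)$. So $h_c(u)$ has mean $p(c|u)$ and variance at most $p(c|u)/t$. For each $c$ we also have $\sum_u\mathbf w_c\,p(c|u)\le\mathrm{OPT}$, since this sum is the utility of recommending the heaviest item of $c$ to everyone. Thus
$$\mathbb E\,a^2\le\frac1t\sum_c\sum_u\mathbf w_c^2\,p(c|u)\le\frac{k\,\mathbf w_+\mathrm{OPT}}{t}.$$
By (3), $\mathbf w_+=\mathcal W\mathbf w_-\le k\mathcal W\,\mathrm{OPT}/M$, which gives the first claim.

Conditioning on $H$ fixes $\Pi$ and leaves the distribution of $Y$ unchanged. Column $i$ of $Y-P$, call it $\xi_i$, has independent entries of mean zero, and its $u$-th entry has variance at most $P_{ui}$. Since $\Pi^{\mathsf T}\Pi=\Pi$,
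$$\mathbb E[\,b^2\mid H\,]=\sum_i\mathbb E[\,\xi_i^{\mathsf T}\Pi\,\xi_i\mid H\,]\le\sum_u\Pi_{uu}\sum_iP_{ui}=\operatorname{tr}\Pi=\operatorname{rank}H\le N.\qquad∎$$

Lemmas 3.1 and 4.1, together with (3), already prove convergence in expectation:
$$\frac{\mathbb E\,\Lambda}{\mathrm{OPT}}\ge1-2k\sqrt{\frac{\mathcal W}{t}}-2\sqrt{\frac{N^3}{M}}.$$

To obtain high probability we use two standard tail bounds.

- *Chernoff's bound.* If $X$ is a sum of independent variables with values in $[0,R]$, then $\Pr[X>2\,\mathbb EX+R\lambda]\le e^{-\lambda}$. (As $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{X/R}\le e^{2\mathbb EX/R}$. Now apply Markov's inequality.)
- *McDiarmid's inequality* [8]. Let $f$ be a function of independent variables, and suppose that changing the $u$-th variable changes $f$ by at most $d_u$. Then $\Pr\big[f>\mathbb Ef+(\tfrac\lambda2\sum_ud_u^2)^{1/2}\big]\le e^{-\lambda}$.

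**LEMMA 4.2.** *For $\lambda\ge1$, each of the inequalities*
$$a\le\sqrt{2\,\mathbb E\,a^2}+\sqrt{2\lambda},\qquad b\le2\sqrt{\lambda N}$$
*fails with probability at most $e^{-\lambda}$.*

*Proof.* The users contribute independent terms $\sum_c\mathbf w_c^2\,(h_c(u)-p(c|u))^2$ to $a^2$. Each term lies in $[0,2]$, because $\mathbf w_c\le1$ and two probability vectors have squared distance at most $2$. Chernoff's bound with $R=2$ gives the first claim.

For the second, condition on $H$. Changing the last selection of $u$ adds column $u$ of $\Pi$ to one column of $\Pi(Y-P)$, and subtracts it from another. Column $u$ of $\Pi$ has squared length $\Pi_{uu}$, so $b$ changes by at most $d_u=\sqrt{2\Pi_{uu}}$. We have $\sum_ud_u^2=2\operatorname{tr}\Pi\le2N$, and Lemma 4.1 gives $\mathbb E[\,b\mid H\,]\le\sqrt N$. By McDiarmid's inequality, $b\le\sqrt N+\sqrt{\lambda N}\le 2\sqrt{\lambda N}$ except with probability at most $e^{-\lambda}$. ∎

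*Proof of Theorem 1.1.* By Lemmas 4.1 and 4.2, with probability at least $1-2e^{-\lambda}$ we have
$$a+b\le k\sqrt{\frac{2\mathcal W}{t}}\cdot\frac{\mathrm{OPT}}{\sqrt M}+4\sqrt{\lambda N}.$$
Lemma 3.1 and the bound $\mathrm{OPT}\ge M/N$ then give
$$\frac{\mathrm{OPT}-\Lambda}{\mathrm{OPT}}\le\sqrt{\frac{8k^2\mathcal W}{t}}+\sqrt{\frac{64\lambda N^3}{M}}\le\frac\gamma2+\frac\gamma2=\gamma.\qquad∎$$

## 5. EXTENSION TO THE MIXTURE MODEL

The proof of the main theorem is complete. We close by showing that the same algorithm handles overlapping clusters.

In the *Mixture Model* [2], each cluster $c$ is a distribution $w(\cdot|c)$ on all the items, and $P_{ui}=\sum_c w(i|c)\,p(c|u)$. Set $\mathbf w_c=\max_iw(i|c)$, and define $\mathbf w_+$, $\mathbf w_-$ and $\mathcal W$ as before. Let $\mathbf W$ be the $N\times k$ matrix with entries $w(i|c)$, and following [4] put
$$\Gamma=\min_{x\ne0}\frac{\|\mathbf Wx\|_1}{\|x\|_1}.$$
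The last question in [4] is whether a lower bound on $\Gamma$ permits convergence when $\mathbf W$ is unknown. This is the subject of [5], so we offer the next theorem for its proof and do not claim the qualitative conclusion as new.

**THEOREM 5.1.** *Let $0<\gamma<1$ and $\lambda\ge1$. In every instance of the Mixture Model with $\Gamma>0$,*
$$M\ge\frac{64\,\lambda N^2(\sqrt N+k/\Gamma)^2}{\gamma^2}\qquad\text{and}\qquad s\ge1+\frac{32\,k^4\mathcal W^2}{\Gamma^2\gamma^2},$$
*the algorithm of Section 2 achieves $\Lambda\ge(1-\gamma)\mathrm{OPT}$ with probability at least $1-2e^{-\lambda}$.*

*Proof.* The linear functional $\mathbf Wx\mapsto x_c$ is well defined on the column span of $\mathbf W$, and $|x_c|\le\|\mathbf Wx\|_1/\Gamma$. By the Hahn–Banach theorem it extends to $\mathbb R^N$ with the same bound. That is, there is a vector $g_c$ with $\|g_c\|_\infty\le1/\Gamma$ and $g_c^{\mathsf T}\mathbf Wx=x_c$ for all $x$.

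Redefine $h_c=Hg_c$, and define $a$ and $b$ by the same formulas as before. Inequality (1) still holds. The first term on the right of (2) becomes $\sum_cw(i|c)\,r_c(u)$, whose absolute value is at most $\sqrt k\,\big(\sum_c\mathbf w_c^2\,r_c(u)^2\big)^{1/2}$. The proof of Lemma 3.1 therefore gives
$$\mathrm{OPT}-\Lambda\le2\sqrt M\,(\sqrt k\,a+b).$$

The bounds (3) and the bounds on $b$ did not use disjointness of the clusters, so they remain valid. Now $h_c(u)$ is an average of $t$ independent variables in $[-1/\Gamma,1/\Gamma]$, each with mean $p(c|u)$. Hence
$$\mathbb E\,a^2\le\frac{Mk\,\mathbf w_+^2}{\Gamma^2t}\le\frac{k^3\mathcal W^2}{\Gamma^2t}\cdot\frac{\mathrm{OPT}^2}{M},$$
and each user contributes at most $4k/\Gamma^2$ to $a^2$. By Chernoff's bound, $a\le\sqrt{2\,\mathbb E\,a^2}+2\sqrt{k\lambda}/\Gamma$ except with probability at most $e^{-\lambda}$. Combining this with $b\le2\sqrt{\lambda N}$, we find that with probability at least $1-2e^{-\lambda}$,
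$$\frac{\mathrm{OPT}-\Lambda}{\mathrm{OPT}}\le\sqrt{\frac{8k^4\mathcal W^2}{\Gamma^2t}}+4N\Big(\frac k\Gamma+\sqrt N\Big)\sqrt{\frac\lambda M}\le\gamma.\qquad∎$$

## 6. REFERENCES

[1] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra, "Provable algorithms for inference in topic models," *Proc. ICML*, 2016. arXiv:1605.08491.

[2] T. Hofmann, J. Puzicha, "Latent class models for collaborative filtering," *Proc. IJCAI*, 1999.

[3] N. Ignatiadis, S. Saha, D. L. Sun, O. Muralidharan, "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," arXiv:1911.05970, version of August 2021.

[4] J. Kleinberg, M. Sandler, "Convergent algorithms for collaborative filtering," *Proc. ACM Conference on Electronic Commerce*, 2003.

[5] J. Kleinberg, M. Sandler, "Using mixture models for collaborative filtering," *Proc. ACM STOC*, 2004; *J. Computer and System Sciences* 74 (2008).

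[6] S. R. Kumar, P. Raghavan, S. Rajagopalan, A. Tomkins, "Recommendation systems: A probabilistic analysis," *Proc. IEEE FOCS*, 1998.

[7] J. D. Lee, Q. Lei, N. Saunshi, J. Zhuo, "Predicting what you already know helps: Provable self-supervised learning," arXiv:2008.01064, 2020.

[8] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, Cambridge University Press, 1989.

[9] X. Ning, G. Karypis, "SLIM: Sparse linear methods for top-N recommender systems," *Proc. IEEE ICDM*, 2011.

[10] H. Steck, "Collaborative filtering via high-dimensional regression," arXiv:1904.13033, 2019.

[11] C. Tosh, A. Krishnamurthy, D. Hsu, "Contrastive estimation reveals topic posterior information to linear models," arXiv:2003.02234, 2020.
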